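# Optimal Accuracy per Round for Distributed SVD via Debiased Local Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the truncated singular value decomposition can be computed in $R$ rounds of communication when the rows of the data matrix are divided at random among $m$ workers. Let $\eta<1$ be the error of a local covariance matrix relative to the eigengap. We show that the optimal error is
$$\eta^{R+1}\,m^{-\lceil R/2\rceil/2},$$
up to logarithmic factors and constants depending on $R$. A round is therefore worth a factor $\eta/m^{1/4}$, the geometric mean of the local and the global statistical errors. Under an arbitrary partition it is worth only $\eta$. The upper bound is attained by an algorithm, `LocalRefine`, that applies to any fixed dataset and any target rank and sends messages of nearly linear length. The lower bound holds for i.i.d. sub-Gaussian rows in dimension at least $m^{O(R)}$. It applies to all protocols, with arbitrary local computation and arbitrary encoding of messages.

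## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ be a data matrix whose rows are spread over $m$ workers, $s=n/m$ rows each. The workers want the top $k$ right singular vectors of $A$, that is, the top $k$ eigenvectors $U_k$ of $M=\frac1nA^\top A$. Synchronization is expensive, so the cost that matters is the number of communication rounds. The distributed power iteration spends one round on each product with $M$ and uses local computation for nothing else.

Li, Wang, Chen and Zhang (2021) observed that under a uniformly random partition every local covariance matrix is close to $M$, so that a worker can usefully iterate on its own. Their `LocalPower` algorithm saves rounds at constant accuracy. However, its local iterations are biased, and its error stalls. To reach high precision they gradually switch the local iterations off, which brings back the rate of the power iteration.

This leaves a basic question open. *How much is local computation worth at high precision when the partition is random?* Methods that precondition with one local matrix do converge to the exact answer (Garber et al., 2017; Huang and Pan, 2020; Chen et al., 2022). Their analyses use only that this matrix is close to $M$, so their rates do not improve when more workers of the same size join. We show that a random partition offers more than closeness, and we determine how much more.

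### 1.1 Our Contributions

Let $\eta$ be the spectral error of a local covariance matrix divided by the eigengap. Then $\eta$ is the statistical error of one worker, and $\eta/\sqrt m$ is that of the whole dataset.

- We propose `LocalRefine`, in which each step of a local iteration uses a fresh batch of rows. For any dataset that is partitioned uniformly at random, every two rounds multiply the error by $\widetilde O(\eta^2/\sqrt m)$ (Theorem 1). The errors after one, two and three rounds are about $\eta^2/\sqrt m$, $\eta^3/\sqrt m$ and $\eta^4/m$.
- We prove that in high dimension no protocol does better, for any fixed number of rounds (Theorem 2). There is no linear-span or oracle assumption. Only the length of the workers' messages is restricted.
- We prove that closeness alone cannot give an error below order $\eta^{R+1}$ (Theorem 3). The factor $m^{-\lceil R/2\rceil/2}$ is thus the exact value of partitioning at random.

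The main difficulty in the lower bound is that all workers sample from one distribution, so no part of that distribution can be hidden from some workers and shown to others. We overcome this by writing the answer, up to a small error, as a linear combination of matrix products whose factors *are* private.

Section 2 fixes the model. Section 3 presents the algorithm and Section 4 its guarantees. Section 5 states the lower bounds, and Section 6 discusses their scope. The proofs are in Appendices A and B, and related work is reviewed in Appendix C.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The eigenvalues of $M$ are $\sigma_1\ge\dots\ge\sigma_d$, its eigengap is $\Delta=\sigma_k-\sigma_{k+1}$, and $P=U_kU_k^\top$. An orthonormal basis of the column space of $Y$ is denoted by $\mathrm{orth}(Y)$. The error of a $d\times k$ matrix $Z$ with orthonormal columns is
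$$\mathrm{dist}(Z,U_k)=\|ZZ^\top-P\|=\|(I-P)Z\|.$$
The target $U_k$ always belongs to the empirical matrix $M$, even when the rows are random. Positive constants $c_R,C_R$ depend only on $R$.

**Communication model.** Worker $i$ holds $A_i\in\mathbb R^{s\times d}$, with $M_i=\frac1sA_i^\top A_i$. As in Garber et al. (2017), worker 1 also acts as the server. In one *round*, the server sends a message to every worker and every worker replies. After $R$ rounds the server outputs $Z$. A protocol has *bandwidth* $B$ if each message consists of $B$ bits. Local computation and shared randomness are free.

**Uniform partition.** The rows are put in uniformly random order and dealt to the workers in groups of $s$. Independent and identically distributed rows are a special case, because shuffling does not change their joint law.

**Sub-Gaussian data.** To compare upper and lower bounds we use the following class. For $0<\gamma\le1/8$, let $\mathcal P_\gamma$ contain the distributions on $\mathbb R^d$ such that $\mathbb E\,e^{\langle x,a\rangle}\le e^{2\|x\|^2}$ for all $x$, and whose covariance $\Sigma$ satisfies $\sigma_k(\Sigma)-\sigma_{k+1}(\Sigma)\ge\gamma$. For this class we set
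$$\eta=\frac1\gamma\sqrt{\frac ds}.$$

## 3 Algorithms

**Reduction to linear systems.** The server computes the top $k$ eigenvectors $Z_0$ of its own matrix. The columns of $PZ_0$ span the target subspace exactly, so it is enough to compute $PZ_0$. As in contour-integral eigensolvers (Polizzi, 2009), we approximate $P$ by a short sum of resolvents of $M$. It remains to solve $(M-zI)Y=Z_0$ for a few complex shifts $z$, and all shifts are handled in the same rounds.

**Debiased local iterations.** Let $b=2+\lceil\log_{16}m\rceil$. In all upper bounds we assume that $b$ divides $s$. Each worker cuts its rows into $b$ equal batches and forms their covariance matrices. Given these matrices in some order $X_0,\dots,X_{b-1}$, a shift $z$ and a right-hand side $V$, it starts from $Y_{-1}=0$ and computes
$$Y_j=Y_{j-1}+(X_0-zI)^{-1}\big(V-(X_j-zI)Y_{j-1}\big),\qquad j=0,\dots,b-1. \tag{1}$$
Let $\mathrm{Local}_i(z,V)$ be the average of $Y_{b-1}$ over the $b$ cyclic orders of the batches of worker $i$.

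---

**Algorithm 1** `LocalRefine`

1. **Input:** rank $k$, number of rounds $R$, tolerance $\epsilon\le1/100$.
2. **Initialization:** the server computes $Z_0$. It lets $\theta$ be the midpoint and $\hat\Delta$ the length of $[\sigma_{k+1}(M_1),\sigma_k(M_1)]$. With $h=1/\ln(1/\epsilon)$, it sets
$$\mathcal Y=\{e^{jh}:j\in\mathbb Z\}\cap\big[\epsilon\hat\Delta,\ \|M_1\|/\epsilon\big],\qquad z_y=\theta+\mathrm iy .$$
3. For $y\in\mathcal Y$: if $R$ is odd, set $Y(y)=0$ and $V(y)=Z_0$. If $R$ is even, set $Y(y)=(M_1-z_yI)^{-1}Z_0$.
4. **for** $r=1$ **to** $R$, for all $y\in\mathcal Y$ in parallel:
   - **Residual round** ($R-r$ odd): broadcast $Y(y)$, collect $M_iY(y)$, and set $V(y)=Z_0-(M-z_yI)Y(y)$.
   - **Correction round** ($R-r$ even): broadcast $V(y)$, collect $\mathrm{Local}_i(z_y,V(y))$, and add their average over $i=1,\dots,m$ to $Y(y)$.
5. **Output:** $Z=\mathrm{orth}(\hat Y)$, where $\hat Y=\frac12Z_0+\frac h\pi\sum_{y\in\mathcal Y}y\,\mathrm{Re}\,Y(y)$.

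---

**Remark 1.** Averaging over cyclic orders makes every batch the last one exactly once. The first-order errors then cancel exactly, because the batch matrices average to $M$. The remaining error of a worker has size $\eta^2$. Using a fresh batch in each step makes this error nearly mean zero, so averaging over the workers divides it by $\sqrt m$. The use of fresh samples to estimate an inverse without bias appears in LiSSA (Agarwal et al., 2017).

**Remark 2.** A message contains $O(dk|\mathcal Y|)$ numbers, where $|\mathcal Y|=O(\log\frac1\epsilon\log\frac{\sigma_1}{\Delta\epsilon})$. The algorithm needs no prior knowledge of the spectrum. One eigendecomposition per batch provides all the inverses in (1).

## 4 Convergence Analysis

Our first result holds for an arbitrary fixed matrix $A$.

**Definition 1 (Batch approximation).** Let $\eta_b=\max_X\|X-M\|/\Delta$, where $X$ ranges over the $mb$ batch matrices.

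This is the local approximation parameter of Li et al. (2021), applied to batches and normalized by the eigengap. It depends on the collection of batches, but not on which worker holds which batch. It is small once $s/b$ is large enough, by the usual bounds for uniform row sampling (Li et al., 2021, Lemma 2).

**Assumption 1.** The partition is uniform and $\eta_b\le1/16$.

**Theorem 1 (Convergence of `LocalRefine`).** *Let Assumption 1 hold and let $\zeta\in(0,1)$. Define*
$$J=1+\ln\frac1\epsilon\,\ln\frac{2\sigma_1}{\Delta\epsilon^2},\qquad \xi=\eta_b^2\min\Big\{80,\ 1400\sqrt{\frac{b\ln(2dJ/\zeta)}{m}}\Big\}.$$
*Conditionally on the collection of batches, with probability at least $1-\zeta$, for every $R\ge1$,*
$$\mathrm{dist}(Z,U_k)\le6\epsilon+\begin{cases}2\,\xi^{(R+1)/2},&R\text{ odd},\\ 8\,\eta_b\,\xi^{R/2},&R\text{ even}.\end{cases}$$

Since $\xi<1/3$, the method has no error floor, although the local iterations are never switched off. It reaches error $8\epsilon$ in $2\lceil\ln(1/\epsilon)/\ln(1/\xi)\rceil-1$ rounds. For example, suppose that $m=n^{\Omega(1)}$ and that $d$ and $\sigma_1/\Delta$ are polynomial in $n$. Then any inverse-polynomial accuracy takes a constant number of rounds, even if $\eta_b=1/16$.

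**Corollary 1 (Sub-Gaussian data).** *Let the rows be i.i.d. from a distribution in $\mathcal P_\gamma$. Suppose that $\ln m\le d$ and $\eta\le c/\sqrt b$ for a small absolute constant $c$. Then `LocalRefine` can be run with bandwidth $C_R\,dk\ln^3n$ so that, with probability at least $3/4$,*
$$\mathrm{dist}(Z,U_k)\le C_R(\ln n)^{R+1}\,\eta^{R+1}m^{-\lceil R/2\rceil/2}.$$

The algorithm gains the factor $\sqrt m$ only in every second round. One might hope to merge the two kinds of rounds and gain it every time. The next section shows that this is impossible.

## 5 Lower Bounds

**Definition 2 (Optimal error).** Let $\mathcal E_R$ be the infimum of all $\epsilon$ for which some $R$-round protocol of bandwidth $B$ has the following guarantee. For every distribution in $\mathcal P_\gamma$ and i.i.d. rows, $\mathrm{dist}(Z,U_k)\le\epsilon$ with probability at least $3/4$.

**Theorem 2 (Lower bound for all protocols).** *Let $R\ge1$, $k\le d/2$, $\eta\le1$, $m\ge C_R$, and*
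$$1\le B\le c_R\,d^2/m^{\lfloor R/2\rfloor+2}.$$
*Then $\mathcal E_R\ge c_R\,\eta^{R+1}m^{-\lceil R/2\rceil/2}$. This remains true if the server's messages have unlimited length.*

**Corollary 2 (Optimal accuracy in $R$ rounds).** *Under the conditions of Corollary 1 and Theorem 2, if $B\ge C_R\,dk\ln^3n$, then*
$$c_R\ \le\ \frac{\mathcal E_R}{\eta^{R+1}\,m^{-\lceil R/2\rceil/2}}\ \le\ C_R(\ln n)^{R+1}.$$

In particular, increasing the bandwidth within the stated range gains at most logarithmic factors. The next theorem shows that the power of $m$ is due to the random partition.

**Theorem 3 (Closeness alone).** *Let $R\ge1$, $k\le d/2$, $s\ge d$, $m\ge3$, $0<\gamma\le1/8$, $0<\bar\eta\le1$, and $1\le B\le c_Rd^2/m$. For every $R$-round protocol of bandwidth $B$ there is an input with $\Delta\ge\gamma$ and $\max_i\|M_i-M\|\le\bar\eta\gamma$ on which $\mathrm{dist}(Z,U_k)>c_R\bar\eta^{R+1}$ with probability at least $1/4$.*

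**Idea of the proof of Theorem 2.** We choose a distribution for which $M$ is block tridiagonal, with $L=R+1$ small random matrices $H_1,\dots,H_L$ below the diagonal. We call these matrices *links*. The last block of a leading eigenvector is then nearly proportional to $H_L\cdots H_1$.

Every worker sees every link through noise, with signal-to-noise ratio $\rho_l$ in amplitude. The workers can jointly apply one link in a round if $\sqrt m\rho_l\gg1$. Applying two links in a round requires each worker to multiply two of its own noisy copies, which should fail if $\sqrt m\rho_l\rho_{l+1}\ll1$. The largest signal compatible with this condition alternates between $\rho_l\asymp1$ and $\rho_l\asymp m^{-1/2}$, which gives the exponent in the theorem.

To make this rigorous for arbitrary messages, we expand each link in the basis dual to the workers' observations. The $i$-th dual matrix is independent of everything that the other workers see. The product of the links becomes a sum over sequences of workers. Sequences in which a worker appears twice in a row contribute little in total. The remaining sequences form pointer-chasing problems with private links, and these need $L$ rounds.

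## 6 Discussion

**Scaling with the number of workers.** For a fixed dataset, $\eta$ grows like $\sqrt m$. The per-round factor available from closeness alone therefore deteriorates like $m^{1/2}$. The optimal factor $\eta/m^{1/4}$ deteriorates only like $m^{1/4}$, and Theorem 2 shows that this remaining cost of parallelism is unavoidable.

**Dependence on the dimension.** The two bounds meet when $d\ge C_R\,k\,m^{\lfloor R/2\rfloor+2}\ln^3n$. Some restriction is necessary, since one round suffices when a message can hold a whole covariance matrix. We do not know whether the exponent of $m$ in this condition can be made independent of $R$. The upper bound does not need high dimension.

**Small local samples.** Our upper bounds require the local error to be below the eigengap. We make no claim about the optimal rate when $\eta>1$.

## 7 Conclusion

We have found the optimal error of $R$-round distributed SVD under a uniform partition, up to logarithmic factors and in high dimension. Once debiased, local iterations remain useful at every precision. Two rounds gain the product of the local and the global statistical errors, and no protocol gains more.

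# Appendix

## A Proof for Section 4

### A.1 Useful Facts

Besides Weyl's inequality and the Davis–Kahan theorem, we use two known results.

**Fact 1** (Tropp, 2012, Theorem 7.1, applied to Hermitian dilations). *If $F_1,\dots,F_q$ is a martingale difference sequence of complex $d\times d$ matrices with $\|F_j\|\le c$, then $\Pr(\|\sum_jF_j\|\ge t)\le2d\exp(-t^2/(8qc^2))$.*

**Fact 2** (Wainwright, 2019, Theorem 6.5). *There is an absolute constant $C_0$ with the following property. If $t\ge1$ and $q\ge d+t$, then the covariance matrix $X$ of $q$ i.i.d. samples from a distribution in $\mathcal P_\gamma$ satisfies $\|X-\Sigma\|\le C_0\sqrt{(d+t)/q}$ with probability at least $1-e^{-t}$.*

In Sections A.2 to A.4, fix a collection of batches with $\eta_b\le1/16$. Put $\delta=\eta_b\Delta$ and $g=\Delta/4$. Every batch matrix, and hence $M_1$, is within $\delta$ of $M$. By Weyl's inequality,
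$$\tfrac78\Delta\le\hat\Delta\le\tfrac98\Delta,\qquad \tfrac{15}{16}\sigma_1\le\|M_1\|\le\tfrac{17}{16}\sigma_1,$$
so $|\mathcal Y|\le J$. Also, $\theta$ is within $\Delta/16$ of $(\sigma_k+\sigma_{k+1})/2$. We will use only that it is within $\Delta/8$, which leaves room for rounding. Then $\theta$ is at distance at least $3\Delta/8$ from the spectrum of $M$, and at least $g$ from the spectrum of every symmetric $X$ with $\|X-M\|\le\delta$. For such $X$,
$$\|(X-z_yI)^{-1}\|\le\frac{\omega_y}g,\qquad\text{where }\ \omega_y=\frac g{\sqrt{g^2+y^2}}. \tag{2}$$
Set $\alpha_y=\delta\omega_y/g=4\eta_b\omega_y\le1/4$.

### A.2 The Rational Filter

**Lemma 1.** *The matrix $\tilde P=\frac12I+\frac h\pi\sum_{y\in\mathcal Y}y\,\mathrm{Re}\,(M-z_yI)^{-1}$ satisfies $\|\tilde P-P\|\le3\epsilon$. Moreover, $\frac h\pi\sum_{y\in\mathcal Y}y\,\omega_y^2/g\le1$.*

*Proof.* For $x,y>0$ we have $xy/(x^2+y^2)=\frac12\operatorname{sech}(\ln y-\ln x)$. The Fourier transform of $\operatorname{sech}$ is $w\mapsto\pi\operatorname{sech}(\pi w/2)$. Poisson summation therefore gives, for every $x>0$,
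$$\Big|\frac h\pi\sum_{j\in\mathbb Z}\frac{xe^{jh}}{x^2+e^{2jh}}-\frac12\Big|\le\sum_{q\ge1}\operatorname{sech}\frac{\pi^2q}h\le2\sum_{q\ge1}\epsilon^{\pi^2q}\le\frac\epsilon2. \tag{3}$$
Taking $x=g$ proves the second claim.

Now let $x=\sigma_j-\theta$, so that $3\Delta/8\le|x|\le\sigma_1$. The corresponding eigenvalue of $\tilde P$ is $\frac12+\frac h\pi\sum_{y\in\mathcal Y}xy/(x^2+y^2)$. The terms of (3) that lie outside $\mathcal Y$ are bounded by two geometric series. Their total is at most
$$\frac{h}{\pi(1-e^{-h})}\Big(\frac{\epsilon\hat\Delta}{|x|}+\frac{\epsilon|x|}{\|M_1\|}\Big)\le0.51\Big(3+\frac{16}{15}\Big)\epsilon\le2.1\,\epsilon,$$
where we used $h\le1$. So this eigenvalue is within $3\epsilon$ of $\frac12+\frac12\mathrm{sgn}(x)$, which is the corresponding eigenvalue of $P$. ∎

### A.3 The Averaged Local Solver

Fix a shift $z=z_y$. Write $\alpha=\alpha_y$ and $G=(M-zI)^{-1}$.

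**Lemma 2 (One local run).** *Let $X_0,\dots,X_{b-1}$ be any batch matrices, possibly with repetitions, and let $E_j=X_j-M$. Iteration (1) returns*
$$Y_{b-1}=\big(I-GE_{b-1}-F(X_0,\dots,X_{b-1})\big)GV,$$
*where $F$ does not depend on $V$ and $\|F\|\le5\alpha^2$. If the $X_j$ are drawn independently and uniformly from the $mb$ batches, then $\|\mathbb EF\|\le\alpha^b$.*

*Proof.* Let $G_0=(X_0-zI)^{-1}$ and $Y^*=GV$. Subtracting $Y^*$ from (1) gives
$$Y_j-Y^*=G_0(E_0-E_j)(Y_{j-1}-Y^*)-G_0E_jY^*.$$
Hence $Y_j=(I-D_j)Y^*$, where
$$D_0=G_0E_0,\qquad D_j=G_0E_j+G_0(E_0-E_j)D_{j-1}.$$
By (2), $\|D_0\|\le\alpha$ and $\|D_j\|\le\alpha+2\alpha\|D_{j-1}\|$. Since $\alpha\le1/4$, induction gives $\|D_j\|\le2\alpha$. Define $F=D_{b-1}-GE_{b-1}$. Using $G_0-G=-G_0E_0G$, we get
$$F=-G_0E_0GE_{b-1}+G_0(E_0-E_{b-1})D_{b-2},$$
so $\|F\|\le\alpha^2+4\alpha^2$.

Under independent sampling, each $E_j$ with $j\ge1$ has mean zero and is independent of $(X_0,D_{j-1})$. Therefore $\mathbb E[D_j\mid X_0]=(G_0E_0)^{j+1}$, and $\mathbb EF=\mathbb E(G_0E_0)^b$. ∎

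**Lemma 3 (Average over the workers).** *There are matrices $\Xi_y$ such that, for all $V$,*
$$\frac1m\sum_{i=1}^m\mathrm{Local}_i(z_y,V)=(I-\Xi_y)(M-z_yI)^{-1}V.$$
*With probability at least $1-\zeta$, we have $\|\Xi_y\|\le\xi\,\omega_y^2$ for all $y\in\mathcal Y$.*

*Proof.* Among the $mb$ local runs, every batch comes last exactly once. The batch matrices average to $M$, so the terms $GE_{b-1}$ of Lemma 2 cancel. Thus $\Xi$ is the average of $F$ over all runs, and $\|\Xi\|\le5\alpha^2$ always.

Given the collection of batches, their assignment to the $mb$ positions is a uniform permutation. First fix any admissible shift $z$, and view $\Xi$ as a function of this permutation.

*Mean.* Each run uses $b$ batches sampled without replacement. This law is within total variation distance $\binom b2/(mb)\le b/(2m)$ of independent sampling. By Lemma 2 and the choice of $b$,
$$\|\mathbb E\,\Xi\|\le\alpha^b+\frac{5\alpha^2b}m\le\alpha^2\Big(\frac1{\sqrt m}+\frac{5b}m\Big).$$

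*Fluctuation.* A transposition affects at most two workers, so it changes $\Xi$ by at most $c=20\alpha^2/m$. Reveal the positions one at a time, starting with the $b$ positions of the server. The increments of the Doob martingale have norm at most $c$, because the conditional laws for two values of the next position can be coupled by one transposition. In particular, for every value of the server's batches, the conditional mean of $\Xi$ is within $bc$ of $\mathbb E\,\Xi$.

Now condition on the server's batches. This fixes the shifts used by the algorithm, and the bounds above apply to each of them. Let $\ell=\ln(2dJ/\zeta)\ge1$. By Fact 1 and a union bound, with probability at least $1-\zeta$ the remaining increments sum to at most $c\sqrt{8mb\ell}$ in norm, for every shift. On this event,
$$\|\Xi\|\le\alpha^2\Big(\frac1{\sqrt m}+\frac{25b}m+57\sqrt{\frac{b\ell}m}\Big).$$
If $b\le m$, this is at most $83\alpha^2\sqrt{b\ell/m}$. If $b>m$, the same bound follows from $\|\Xi\|\le5\alpha^2$. Substituting $\alpha^2=16\eta_b^2\omega_y^2$ completes the proof. ∎

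### A.4 Proof of Theorem 1

Work on the event of Lemma 3, and let $Y^*(y)=(M-z_yI)^{-1}Z_0$. At the start of every correction round, $V(y)=(M-z_yI)(Y^*(y)-Y(y))$. The round therefore multiplies the error $Y^*(y)-Y(y)$ by $\Xi_y$. There are $t=\lceil R/2\rceil$ correction rounds.

For odd $R$, the initial error is $Y^*(y)$, of norm at most $\omega_y/g$. For even $R$, it is $(M_1-z_yI)^{-1}(M_1-M)Y^*(y)$, of norm at most $4\eta_b\omega_y/g$. Let $e=\xi^t$ in the first case and $e=4\eta_b\xi^t$ in the second. The final error at shift $z_y$ is then at most $e\,\omega_y^2/g$. Lemma 1 gives
$$\|\hat Y-PZ_0\|\le3\epsilon+e.$$

By the Davis–Kahan theorem, $\mathrm{dist}(Z_0,U_k)\le\delta/(\Delta-\delta)\le1/15$, so $\sigma_{\min}(PZ_0)\ge0.99$. Since $3\epsilon+e\le0.03+80/256$, we have $\sigma_{\min}(\hat Y)\ge1/2$. Hence
$$\mathrm{dist}(Z,U_k)\le\frac{\|(I-P)\hat Y\|}{\sigma_{\min}(\hat Y)}\le6\epsilon+2e.\qquad∎$$

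### A.5 Proof of Corollary 1

Apply Fact 2 to each batch with $t=\ln(100mb)=O(d)$. With probability at least $0.99$, all batch matrices, and hence $M$, are within $O(\sqrt b\,\eta\gamma)$ of $\Sigma$. For small $c$ this gives $\Delta\ge\gamma/2$, $\sigma_1\le5$, and $\eta_b=O(\sqrt b\,\eta)\le1/16$.

Apply Theorem 1 with $\zeta=0.1$ and $\epsilon=\eta^{R+1}m^{-\lceil R/2\rceil/2}/100$. Both $\gamma$ and $\eta$ are at least $n^{-1/2}$, so $J\le C_R\ln^2n$. Also $b$ and $\ln(2dJ/\zeta)$ are at most $C_R\ln n$. The error bound follows.

It remains to count bits. All transmitted matrices, and all linear maps applied to them, have norm at most $n^{C_R}$, and there are only $R$ rounds. Rounding every transmitted entry to $C_R\ln n$ bits, for a larger $C_R$, therefore changes $\hat Y$ by at most $\epsilon$. The shifts are specified by the range of exponents $j$ and by $\theta$ rounded to within $\Delta/16$. Each message has $O(dkJ)$ entries. ∎

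## B Proof for Section 5

Throughout, $L=R+1\ge2$ and $N\ge2$. A *standard link* is a matrix with i.i.d. $\mathcal N(0,1/N)$ entries. Its size is $N\times1$ at level $l=1$ and $N\times N$ at levels $l=2,\dots,L$. We write $\mathcal W$ for the Wasserstein-1 distance.

**Fact 3** (Wainwright, 2019, Theorem 6.1). *A $q\times q'$ matrix with i.i.d. $\mathcal N(0,1)$ entries has norm at most $\sqrt q+\sqrt{q'}+t$ with probability at least $1-e^{-t^2/2}$.* In particular, a standard link has norm at most $3$ with probability at least $1-e^{-N/2}$.

**Fact 4** (Talagrand, 1996). *Let $\nu$ be the law of a standard link. For every law $\mu$ there is a coupling of $W\sim\mu$ and $W'\sim\nu$ with $\mathbb E\|W-W'\|_F^2\le\frac2N\mathrm{KL}(\mu\|\nu)$.*

### B.1 Chains with Private Links

The induction below follows the pointer-chasing argument of Nisan and Wigderson (1993). Because our pointers are vectors, we measure progress in Wasserstein distance.

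**Lemma 4.** *Let $W_1,\dots,W_L$ be independent standard links. Suppose that $W_l$ is given only to the workers in a set $I_l\subseteq\{2,\dots,m\}$, where $I_l\cap I_{l+1}=\emptyset$. Consider a protocol with $L-1$ rounds in which the workers send $C\ge1$ bits in total and the server outputs $\hat u$ with $\|\hat u\|\le1$. Then*
$$\big|\mathbb E\langle\hat u,W_L\cdots W_1\rangle\big|\le2\cdot4^L\sqrt C/N.$$

*Proof.* Fix the random coins. Let $\Pi_r$ denote the workers' messages in the first $r$ rounds. The server's messages and output are functions of these.

We first replace the law $\nu$ of each link by its restriction $\bar\nu$ to $\{\|W\|\le3\}$. The links remain independent, and $\mathrm{KL}(\bar\nu\|\nu)\le\min\{\ln2,\,2e^{-N/2}\}$.

For a law $\mu$ supported on $\{\|W\|\le3\}$ and a vector $x$, define
$$\phi_\mu(x)=\mathcal W\big(\text{law of }Wx\text{ under }\mu,\ \mathcal N(0,\|x\|^2I/N)\big).$$
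The function $\phi_\mu$ is positively homogeneous and $4$-Lipschitz. The coupling in Fact 4 gives $\phi_\mu(x)\le\mathbb E\|(W-W')x\|$. For square links and $x\sim\mathcal N(0,I/N)$, it follows that
$$\mathbb E_x\,\phi_\mu(x)\le\sqrt{\mathbb E\|W-W'\|_F^2/N}\le\frac{\sqrt{2\,\mathrm{KL}(\mu\|\nu)}}N. \tag{4}$$

Let $u_0=1$ and $u_l=W_lu_{l-1}$. Let $\mu_l$ be the conditional law of $W_l$ given $\Pi_{l-1}$ and all other links, and put
$$e_l=\mathbb E\,\phi_{\mu_l}(u_{l-1}).$$
The transcript has $C$ bits, so $\mathbb E\,\mathrm{KL}(\mu_l\|\nu)\le(C+1)\ln2\le2C$. Since $\mu_1=\bar\nu$, Fact 4 gives $e_1\le2/N$.

Fix $1\le l<L$. Condition on all links other than $W_l$ and $W_{l+1}$, on $\Pi_{l-1}$, and on the round-$l$ messages of the workers in $I_{l+1}$. No worker holds both links, so the pairs $(W_l,W_{l+1})$ consistent with this information form a product set. The two links are therefore conditionally independent.

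The conditional law of $W_l$ is $\mu_l$, because the round-$l$ messages of $I_{l+1}$ constrain only $W_{l+1}$. The conditional law of $W_{l+1}$ is $\mu_{l+1}$, because the other round-$l$ messages do not constrain $W_{l+1}$. The vector $u_{l-1}$ is fixed by the conditioning. The Lipschitz property and homogeneity now give
$$\mathbb E_{W_l\sim\mu_l}\,\phi_{\mu_{l+1}}(W_lu_{l-1})\le4\,\phi_{\mu_l}(u_{l-1})+\|u_{l-1}\|\,\mathbb E_x\,\phi_{\mu_{l+1}}(x).$$
Take expectations, and use (4), Jensen's inequality and $\|u_{l-1}\|\le3^{l-1}$. This yields
$$e_{l+1}\le4e_l+3^{l-1}\cdot2\sqrt C/N,\qquad\text{so}\qquad e_L\le4^L\sqrt C/N.$$

The output is determined by $\Pi_{L-1}$. Given $\Pi_{L-1}$ and $W_1,\dots,W_{L-1}$, the mean of $u_L$ has norm at most $\phi_{\mu_L}(u_{L-1})$. Hence $|\mathbb E\langle\hat u,u_L\rangle|\le e_L$ under the restricted law.

Under the original law, $\mathbb E\|u_L\|^2=1$. By the Cauchy–Schwarz inequality, the event that some link has norm above $3$ contributes at most $\sqrt L\,e^{-N/4}\le4^L/N$. ∎

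### B.2 Chains That Every Worker Observes

Let $0<\kappa\le1/2$ and $m\ge\kappa^{-6}$. Set
$$\rho_l=\kappa^2\ \text{ for odd }l,\qquad \rho_l=\frac1{\kappa\sqrt m}\ \text{ for even }l.$$
Then, for all $l$,
$$\rho_l\le\kappa^2,\qquad\frac1{\sqrt m\,\rho_l}\le\kappa,\qquad\sqrt m\,\rho_l\rho_{l+1}=\kappa. \tag{5}$$

**Lemma 5.** *Let $H_l$ and $G_{l,i}$ be independent standard links. Suppose that each worker $i$, including the server, observes $O_{l,i}=\rho_lH_l+G_{l,i}$ for all $l\le L$. Consider a protocol with $L-1$ rounds in which workers $2,\dots,m$ send $C\ge1$ bits in total and the server outputs $\hat u$ with $\|\hat u\|\le1$. Then*
$$\mathbb E\langle\hat u,H_L\cdots H_1\rangle\le4^L\kappa+16^L\,m^{\lceil L/2\rceil/2}\,\frac{\sqrt C}N.$$

*Proof.* We proceed in three steps. All covariances below are between corresponding entries and are measured in units of $1/N$. Different entries and different levels are independent.

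**First step: the dual matrices.** The observations $(O_{l,i})_i$ have covariance $I+\rho_l^2\mathbf 1\mathbf 1^\top$, whose inverse is
$$K_l=I-\frac{\rho_l^2}{1+m\rho_l^2}\mathbf 1\mathbf 1^\top .$$
Note that $0\prec K_l\preceq I$, and that $|K_l(i,j)|\le1/m$ for $i\ne j$. Define $V_{l,i}=\rho_l\sum_jK_l(i,j)\,O_{l,j}$. Then
$$\mathrm{Cov}(V_{l,i},O_{l,j})=\rho_l\,1_{i=j},\qquad\mathrm{Cov}(V_{l,i},V_{l,j})=\rho_l^2K_l(i,j). \tag{6}$$
Moreover,
$$H_l-\sum_{i=1}^mV_{l,i}=\frac{H_l-\rho_l\sum_iG_{l,i}}{1+m\rho_l^2}$$
has variance $1/(1+m\rho_l^2)\le\kappa^2$.

For a random matrix $Q$ with $\mathbb E\,Q^\top Q=c^2I$, write $|Q|=c$. This quantity is multiplicative over independent factors. For column vectors it is the $L^2$ norm. Let $S_l=\sum_{i\ge2}V_{l,i}$. Since $|V_{l,1}|\le\rho_l\le\kappa^2$, we have
$$|S_l-H_l|\le2\kappa,\qquad|S_l|\le2. \tag{7}$$

**Second step: removing consecutive repetitions.** Define
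$$T=\sum V_{L,i_L}\cdots V_{1,i_1},$$
where the sum is over $(i_1,\dots,i_L)\in\{2,\dots,m\}^L$ with $i_l\ne i_{l+1}$ for all $l$. We claim that
$$|T-H_L\cdots H_1|\le4^L\kappa. \tag{8}$$

For $l\le l'$, let $Q_{[l,l']}=\sum_{i\ge2}V_{l',i}\cdots V_{l,i}$, so that $Q_{[l,l]}=S_l$. If $l<l'$, then (6) and (5) give
$$|Q_{[l,l']}|^2=\sum_{i,j\ge2}\ \prod_{r=l}^{l'}\rho_r^2K_r(i,j)\le(m+1)\,\rho_l^2\rho_{l+1}^2\le4\kappa^2.$$

Expand the constraint $\prod_{l<L}(1-1_{i_l=i_{l+1}})$. This writes $T$ as a signed sum over the $2^{L-1}$ partitions of $\{1,\dots,L\}$ into intervals. Each term is the ordered product of the corresponding matrices $Q$, which are independent.

The partition into singletons contributes $S_L\cdots S_1$. By (7) and telescoping, this is within $2^{L+1}\kappa$ of $H_L\cdots H_1$. Every other term has at most $L-1$ factors, all of size at most $2$ and one of size at most $2\kappa$. These terms total at most $4^{L-1}\kappa$. Since $2^{L+1}+4^{L-1}\le4^L$, claim (8) follows.

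**Third step: reduction to private links.** Let $\mathcal A_1,\dots,\mathcal A_{L-1}$ be independent uniformly random subsets of $\{2,\dots,m\}$. Put $\mathcal A_0=\emptyset$, $\mathcal A_L=\{2,\dots,m\}$, and $I_l=\mathcal A_l\setminus\mathcal A_{l-1}$. Consecutive sets $I_l$ are disjoint. For a fixed sequence,
$$\Pr(i_l\in I_l\text{ for all }l)=\prod_{l<L}\Pr(i_l\in\mathcal A_l,\ i_{l+1}\notin\mathcal A_l)=4^{1-L}\prod_{l<L}1_{i_l\ne i_{l+1}}.$$
Writing $V_{l,I}=\sum_{i\in I}V_{l,i}$, we obtain
$$T=4^{L-1}\,\mathbb E_{\mathcal A}\big[V_{L,I_L}\cdots V_{1,I_1}\big]. \tag{9}$$

Fix the sets. We may assume that every $I_l$ is nonempty, since otherwise the product vanishes. By (6), $V_{l,I_l}=c_lW_l$, where $W_l$ is a standard link and $0<c_l\le\sqrt m\,\rho_l$. Again by (6), the matrices
$$O^\perp_{l,j}=O_{l,j}-\frac{\rho_l}{c_l}\,1_{j\in I_l}\,W_l$$
are uncorrelated with $W_1,\dots,W_L$. All these variables are jointly Gaussian, so the family $(O^\perp_{l,j})$ is independent of $(W_l)$.

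Condition on the family $(O^\perp_{l,j})$. The input of worker $j$ is then a fixed function of those $W_l$ with $j\in I_l$, and the input of the server is constant. Lemma 4 applies and gives
$$\big|\mathbb E\langle\hat u,V_{L,I_L}\cdots V_{1,I_1}\rangle\big|\le2\cdot4^L\,\frac{\sqrt C}N\prod_l\sqrt m\,\rho_l\le2\cdot4^L\,\frac{\sqrt C}N\,m^{\lceil L/2\rceil/2}.$$
Combining this with (9) and (8) proves the lemma. ∎

### B.3 Reading the Chain from the Singular Subspace

Let $N=\lfloor d/(2L)\rfloor$ and $p=1/(2L+8)$. Split the coordinates into four parts:

- $k-1$ *extra* coordinates;
- block $0$, which is a single coordinate with unit vector $e_0$;
- blocks $1,\dots,L$, each of size $N$;
- the remaining, unused coordinates.

Let $M^0$ be the diagonal matrix equal to $2p+2\gamma$ on the extra coordinates and on block $0$, to $2p$ on blocks $1,\dots,L$, and to $0$ elsewhere. Call a symmetric matrix a *chain matrix* if it is the direct sum of a matrix on the extra coordinates, a block tridiagonal matrix on blocks $0,\dots,L$, and zero on the unused coordinates. Constants in $O_L(\cdot)$ depend only on $L$.

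**Lemma 6.** *Let $M$ be a chain matrix with $\|M-M^0\|\le\kappa\gamma$, where $\kappa\le1/2$. Suppose that $\|H_l\|\le3$ and $\|M_{l,l-1}/t_l-H_l\|\le\kappa'\le1$ for some numbers $t_l>0$. Let $\beta=\prod_{l=1}^Lt_l/(2\gamma)$. Then block $L$ of $Pe_0$ satisfies*
$$\|\beta^{-1}(Pe_0)_L-H_L\cdots H_1\|=O_L(\kappa+\kappa').$$

*Proof.* By Weyl's inequality, exactly $k$ eigenvalues of $M$ exceed $2p+\gamma$. Of these, $k-1$ belong to the extra coordinates. The remaining one, $\lambda$, belongs to the tridiagonal part. Let $v=(v_0,\dots,v_L)$ be its unit eigenvector. Then $Pe_0=v_0v$, and $v_0^2=1-O(\kappa)$ by the Davis–Kahan theorem.

For $l\ge1$, let $M_{\ge l}$ be the principal submatrix on blocks $l,\dots,L$. The eigenvalue equation gives
$$(\lambda I-M_{\ge l})(v_l,\dots,v_L)=(M_{l,l-1}v_{l-1},0,\dots,0).$$
Since $\|\lambda I-M_{\ge l}-2\gamma I\|\le2\kappa\gamma$, the upper left block $\Gamma_l$ of $(\lambda I-M_{\ge l})^{-1}$ satisfies $\|2\gamma\Gamma_l-I\|\le2\kappa$. Therefore
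$$v_l=\frac{t_l}{2\gamma}\,\tilde H_l\,v_{l-1},\qquad\text{where }\ \tilde H_l=2\gamma\Gamma_l\,\frac{M_{l,l-1}}{t_l},$$
and $\|\tilde H_l-H_l\|=O(\kappa+\kappa')$. Thus $(Pe_0)_L=\beta v_0^2\,\tilde H_L\cdots\tilde H_1$, and telescoping finishes the proof. ∎

**Lemma 7.** *Let $u=H_L\cdots H_1$ be a product of independent standard links, with $N$ sufficiently large in terms of $L$. Let $w$ be a random vector with $\Pr(\|w-u\|\le0.1)\ge0.7$. Set $\hat u=w/\|w\|$, or $\hat u=0$ if $w=0$. Then $\mathbb E\langle\hat u,u\rangle\ge1/4$.*

*Proof.* The variable $\|u\|^2$ is a product of $L$ independent $\chi^2_N/N$ variables, so $\mathbb E\big|\|u\|-1\big|\le0.01$ for large $N$. If $\|w-u\|\le0.1$, then $\langle\hat u,u\rangle\ge\|u\|-0.2$. In all cases $\langle\hat u,u\rangle\ge-\|u\|$. Hence $\mathbb E\langle\hat u,u\rangle\ge0.7\cdot0.8-0.3-0.01=1/4$. ∎

### B.4 Proof of Theorem 2

We choose $\kappa$ small in terms of $L$, then require $m\ge\kappa^{-6}$, and finally choose $c_R$ small. The condition on $B$ forces $d\ge m/\sqrt{c_R}$, and $\eta\le1$ forces $s\ge64d$. So we may assume that $N\ge d/(4L)$, that $N$ is large, and that each of $Le^{-N/2}$, $mLe^{-s/2}$ and $e^{-d}$ is at most $0.01$.

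**First step: the hard distribution.** Let $H_1,\dots,H_L$ be independent standard links, and put
$$\tau_l=\frac{\rho_l}3\sqrt{\frac Ns}\le\frac{\kappa^2\gamma}3 .$$
Given $H$, define a distribution $\mathcal D_H$ as the following mixture. Coordinates that are not mentioned are zero.

| Probability | Row |
|---|---|
| $2p+2\gamma$ | standard Gaussian on the extra coordinates |
| $p+2\gamma$ | standard Gaussian on block $0$ |
| $p$, for each $l=1,\dots,L$ | $x$ on block $l-1$ and $\tau_lH_lx+x'$ on block $l$, with $x,x'$ independent standard Gaussian (*type $l$*) |
| $p$ | standard Gaussian on block $L$ |
| the remainder | zero |

The nonzero cases have total probability $(L+4)p+4\gamma\le1$.

Suppose that $\|H_l\|\le3$ for all $l$, which has probability at least $0.99$. Every component is then a centered Gaussian whose covariance has norm at most $4$. The nonzero blocks of $\Sigma-M^0$ are $p\tau_lH_l$, their transposes, and $p\tau_l^2H_lH_l^\top$. Hence $\|\Sigma-M^0\|\le\kappa^2\gamma$, and $\mathcal D_H\in\mathcal P_\gamma$.

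**Second step: the empirical matrix.** Every row is supported on the extra coordinates or on at most two consecutive blocks. So $M$ is exactly a chain matrix. By Fact 2, with probability at least $1-e^{-d}$,
$$\|M-\Sigma\|\le C_0\sqrt{2d/n}\le\sqrt2\,C_0\,\kappa^3\gamma .$$
For small $\kappa$ this gives $\|M-M^0\|\le\kappa\gamma$. With $t_l=p\tau_l$, it also gives
$$\Big\|\frac{M_{l,l-1}}{t_l}-H_l\Big\|\le\frac{3C_0\sqrt{2d/N}}{p\sqrt m\,\rho_l}=O_L(\kappa),$$
by (5). Lemma 6 now shows that, for small $\kappa$,
$$\|\beta^{-1}(Pe_0)_L-H_L\cdots H_1\|\le0.05. \tag{10}$$
There are $\lfloor L/2\rfloor=\lceil R/2\rceil$ even levels, so
$$\beta=\prod_{l=1}^L\frac{p\rho_l}{6\gamma}\sqrt{\frac Ns}\ \ge\ c'_R\,\eta^{R+1}m^{-\lceil R/2\rceil/2}$$
for some $c'_R>0$ depending only on $R$.

**Third step: simulating the rows.** We show that worker $i$ can generate its $s$ rows from the observations $O_{l,i}$ of Lemma 5. It draws the mixture component of each row. Only the rows of types $1,\dots,L$ depend on $H$.

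For the rows of type $l$, the worker draws the vectors $x$ and collects them as the columns of a matrix $X$. By Fact 3, $\|X\|\le3\sqrt s$ except with probability $e^{-s/2}$. If this bound fails, the worker uses zero rows. Otherwise the matrix
$$\Lambda=I-\frac{\tau_l^2}{\rho_l^2N}X^\top X=I-\frac{X^\top X}{9s}$$
is positive semidefinite. The worker draws a matrix $\Omega$ with $N$ independent $\mathcal N(0,\Lambda)$ rows. It fills block $l$ with the columns of
$$\frac{\tau_l}{\rho_l}O_{l,i}X+\Omega=\tau_lH_lX+\Big(\frac{\tau_l}{\rho_l}G_{l,i}X+\Omega\Big).$$
Given $H$ and $X$, the matrix in parentheses has i.i.d. standard Gaussian entries. These matrices are independent across $l$ and $i$. Thus, given $H$, the simulated dataset is within total variation distance $mLe^{-s/2}\le0.01$ of an i.i.d. sample from $\mathcal D_H$.

**Fourth step: the contradiction.** Suppose that some $R$-round protocol achieves $\mathrm{dist}(Z,U_k)\le\beta/20$ with probability at least $3/4$ for every distribution in $\mathcal P_\gamma$. Run it on the simulated rows, and let the server compute $w=\beta^{-1}(ZZ^\top e_0)_L$.

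By (10), we have $\|w-H_L\cdots H_1\|\le0.1$ with probability at least $0.75-0.03$. Lemma 7 then gives an output $\hat u$ with $\mathbb E\langle\hat u,H_L\cdots H_1\rangle\ge1/4$.

On the other hand, the workers send $C\le mRB$ bits, and $\lceil L/2\rceil=\lfloor R/2\rfloor+1$. Lemma 5 bounds the same expectation by
$$4^L\kappa+16^L\cdot\frac{4L}d\sqrt{RB\,m^{\lfloor R/2\rfloor+2}}\le4^L\kappa+16^L\cdot4L\sqrt{Rc_R}.$$
This is below $1/4$ when $\kappa$ and $c_R$ are small, a contradiction. Hence $\mathcal E_R\ge\beta/20$. The length of the server's messages was never used. ∎

### B.5 Proof of Theorem 3

Choose two disjoint subsets of $\{2,\dots,m\}$, each of size $q=\lfloor(m-1)/2\rfloor\ge m/4$. Let $I_l$ be the first set for odd $l$ and the second for even $l$. Give a standard link $W_l$ to the workers in $I_l$, and put $\tau=\kappa\bar\eta\gamma/6$.

Worker $i$ forms $M_i$ from $M^0$ by placing $\tau W_l$ in block $(l,l-1)$, and its transpose in block $(l-1,l)$, for each link that it holds with $\|W_l\|\le3$. The links of one worker involve disjoint pairs of blocks, so $\|M_i-M^0\|\le3\tau$. For small $\kappa$, the matrix $M_i$ is positive semidefinite. Since $s\ge d$, it equals $\frac1sA_i^\top A_i$ for some $A_i$. We also have $\|M-M^0\|\le3\tau$, so $\Delta\ge\gamma$ and $\|M_i-M\|\le\bar\eta\gamma$. The input is therefore admissible.

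With probability at least $0.99$, all links have norm at most $3$. Lemma 6 then applies with $H_l=W_l$, $t_l=\tau q/m$ and $\kappa'=0$. It gives (10) with $\beta\ge(\kappa\bar\eta/48)^L$.

Suppose that a protocol has error at most $\beta/20$ with probability at least $3/4$ on every admissible input. As above, Lemma 7 yields an output with $\mathbb E\langle\hat u,W_L\cdots W_1\rangle\ge1/4$. Lemma 4 bounds this expectation by $2\cdot4^L\sqrt{mRB}/N$, which is below $1/4$ when $B\le c_Rd^2/m$. This is a contradiction. ∎

## C Related Work

One-shot methods average local eigenspaces (Garber et al., 2017; Fan et al., 2019; Charisopoulos et al., 2021). For general distributions, their error bounds contain a term of order $\eta^2$ that does not decrease with $m$. A few additional consensus rounds improve the statistical efficiency of such estimators (arXiv:2503.03123). These works estimate the population eigenspace, where accuracy beyond $\eta/\sqrt m$ is not the goal.

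Iterative methods can reach the empirical eigenspace to any precision. They include shift-and-invert with a local preconditioner (Garber et al., 2017; Chen et al., 2022), Riemannian methods (Huang and Pan, 2020; Alimisis et al., 2021), accelerated noisy power iterations (Aguié et al., 2026), and `LocalPower` with a decaying number of local steps (Li et al., 2021). Several of them use shorter messages than ours and also apply when $\eta>1$. In the regime $\eta<1$, their rates depend on the spectrum or on the closeness of the local matrices, and so they are subject to Theorem 3.

The closest precedents for our algorithm concern distributed Newton steps. DANE (Shamir et al., 2014) and GIANT (Wang et al., 2018) alternate a gradient round with a round that averages local solves, and their rates are limited by the bias of the local inverses. Dereziński and Mahoney (2019) remove this bias for positive definite matrices by determinantal averaging and obtain an error that decays like $m^{-1/2}$. We use the same two-round pattern, together with the fresh-sample recursion of Agarwal et al. (2017) and a rational filter in the manner of Polizzi (2009). Our analysis covers the indefinite complex systems that arise in SVD, and it obtains the factor $\eta^2$ and the factor $m^{-1/2}$ together for a fixed dataset. It also needs no extra round for initialization.

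The round lower bounds closest to ours restrict how an algorithm accesses the data. Simchowitz et al. (2018) treat matrix-vector queries, and Kacham and Woodruff (2023) treat adaptive linear measurements. Arjevani and Shamir (2015) and Tian et al. (2022) treat convex problems with similar but adversarially assigned local functions, under structural assumptions on the iterates. Our instances use a tridiagonal chain, as theirs do. Lemma 5 is the new ingredient that allows the chain to be hidden in identically distributed data, against arbitrary protocols.
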